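# TIGHT BOUNDS ON THE COST OF DISCRETIZING MONITOR LOCATIONS ON FINE GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romich, Lan, and Smith place $m$ stationary monitors of rectilinear detection radius $R$ in an $L\times H$ area, so as to minimize an adversary's best probability of crossing a grid undetected. They bound by $O(m)$ the increase in the logarithm of this probability when the monitors are confined to the midcolumns of the grid. We determine the exact order of this gap in the worst case over the arc factors. We assume that the monitor-dampening parameter is fixed, that $L,H\ge 5R$, and that the grid spacing is at most a small constant times $R^2/(Lm^4)$. The gap is then $\Theta(\lambda\ln^{3/2}(2m/\lambda))$, where $\lambda=\min\{m,\lfloor L/(5R)\rfloor\}$. Thus the linear bound has the right order when $m=O(L/R)$, while for fixed $L/R$ the gap grows like $\ln^{3/2}m$. Under the same assumptions, we find the order of the gap for the fully discretized formulation, and the order of the number of sites that any fixed candidate list needs to guarantee a small gap. The lower bounds rest on a one-sided, real-weighted extension of Wei's recent theorem on the discrepancy of rectangles.

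**Keywords:** shortest path network interdiction, sensor placement, discretization, geometric discrepancy

## 1. Introduction.

A defender who is free to install monitors anywhere in a port or border zone will seldom optimize over the whole continuum. It is much easier to fix a list of candidate sites and solve an integer program. In this paper we ask how much protection is given up by doing so.

We work in the model of Romich, Lan, and Smith [7]. An adversary sees the locations of $m$ monitors and then crosses a grid, one column at a time. The chance of evading a monitor on an arc increases with the rectilinear distance from the monitor to the arc's midpoint. The model is a continuous relative of shortest path interdiction [1]. Other models for deploying sensors against an intruder are studied by Wilhelm and Gokce [12] and by Karabulut et al. [2].

Two restrictions are proposed in [7]. The first confines the monitors to the *midcolumns*, the vertical lines through the arc midpoints. The second, called FDF, allows only $N$ equally spaced sites on each midcolumn. Theorems 4.1 and 5.1 of [7] bound the resulting increase in the log-probability of evasion by moving each monitor to its nearest allowed location. The midcolumn bound tends to $(m/2)\ln(1/\delta)$ as the grid is refined, where $\delta$ is the monitor-dampening parameter. The gaps observed in the experiments of [7] are much smaller than the bounds. One might even suspect that the midcolumn restriction is harmless, because classical rectilinear minisum problems have optimal solutions on the lines through the data points [10]. We know of no published improvement of these bounds and no published lower bound.

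The answer turns out to involve Tusnády's problem, which asks how evenly $n$ points can be two-colored with respect to axis-parallel rectangles. Nikolov [6] proved that imbalance $O(\ln^{3/2}n)$ is always attainable. Wei [9] recently proved a matching lower bound, using an arrangement of scales that goes back to Talagrand [8]. Wengiel [11] and Lei [3] extended it to all dimensions, and Lei's version survives the deletion of a small fraction of the points.

These lower bounds do not apply directly to monitors, for three reasons. The defender may move a monitor by any amount in any direction, so signs must be replaced by real vectors. The adversary profits only from errors of one sign. Finally, the errors must accumulate along a connected path.

We obtain three results. All concern the worst case over the arc factors, for fixed $\delta$, for $L,H\ge5R$, and for grid spacing at most a small constant times $R^2/(Lm^4)$. Let $h_c$ be the column spacing, and put

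$$\lambda=\min\{m,\lfloor L/(5R)\rfloor\},\qquad \Lambda=\lambda\ln^{3/2}(2m/\lambda).\tag{1.1}$$

First, the midcolumn gap is $\Theta(\Lambda)$. In particular, it does not vanish as the grid is refined, and it has no bound in terms of $L,H,R,\delta$ alone. Second, suppose that the FDF sites have vertical spacing $h_N\le R$. The FDF gap is $\Theta((1+h_N/h_c)\Lambda)$ if every arc midpoint is a site, and $\Theta(\Lambda+mh_N/h_c)$ otherwise. Third, for small $\epsilon$, the shortest list of sites that guarantees gap $\epsilon$ for all arc factors has $\Theta(LH\Lambda^2/(\epsilon h_c)^2)$ elements.

In § 2 we state the model and a rounding lemma. We prove the discrepancy inequality in § 3 and use it in § 4 to construct hard instances for a general restriction. Sections 5 and 6 supply the matching upper bounds and treat the midcolumn and fully discretized formulations, respectively. We close in § 7 with limitations and open questions.

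## 2. Continuous-Space Model.

We fix notation and assumptions in § 2.1, and record in § 2.2 the rounding result that both our upper and lower bounds use.

### 2.1. Preliminaries.

The area $[0,L]\times[0,H]$ carries $n_c$ equally spaced columns and $n_r$ equally spaced rows of nodes. We write $h_c=L/(n_c-1)$, $h_r=H/(n_r-1)$, and $h=\max\{h_c,h_r\}$. An arc leads from each node to each node of the next column, and a *path* leads from the first column to the last. Arc $e$ has midpoint $\mathbf c_e$ and an *arc factor* $v_e\in(0,1]$, the probability of passing it undetected in the absence of monitors. Midpoints lie on the midcolumns, at heights that are multiples of $h_r/2$.

All distances and balls in the plane refer to the $\ell_1$-norm $\|\cdot\|$. Given $\delta\in(0,1)$ and a placement $\mathbf x=(\mathbf x_1,\dots,\mathbf x_m)$ of monitors in the area, define

$$\psi(d)=\ln\min\{\delta+(1-\delta)d/R,\ 1\},\qquad \Phi_{\mathbf x}(\mathbf c)=\sum_{s=1}^m\psi(\|\mathbf x_s-\mathbf c\|).$$

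The function $\psi$ is concave, nondecreasing, and nonpositive on $[0,\infty)$. The logarithm of the adversary's best evasion probability is

$$F_v(\mathbf x)=\max_{\text{paths }P}\ \sum_{e\in P}\big(\ln v_e+\Phi_{\mathbf x}(\mathbf c_e)\big).$$

For a nonempty closed subset $\Omega$ of the area, we study

$$\operatorname{gap}(\Omega)=\sup_v\Big(\min_{\mathbf x\in\Omega^m}F_v(\mathbf x)-\min_{\mathbf x}F_v(\mathbf x)\Big).\tag{2.1}$$

(Formulation (2.5) of [7] has $m\ln v_e$ in place of $\ln v_e$, which does not affect this supremum.)

Throughout, $c$ and $C$ denote positive constants that depend only on $\delta$ and may change from line to line. The constants implied by $O(\cdot)$ and $\Theta(\cdot)$ also depend only on $\delta$. Our assumptions are

$$L\ge5R,\qquad H\ge 5R,\tag{2.2}$$

$$h\le c_0R^2/(Lm^4),\tag{2.3}$$

where $c_0\in(0,1/4]$ is a sufficiently small constant depending on $\delta$. **From now on, the unit of length is chosen so that $R=20$.** The assumptions then give $L,H\ge100$ and $h\le m^{-4}$. We write $z_+=\max\{z,0\}$, and $\operatorname{TV}$ for the total variation of a function of one variable.

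### 2.2. Balanced Rounding.

Let $\mathcal P$ be the family of finite intersections of half-planes whose boundaries are horizontal, vertical, or of slope $\pm1$.

**LEMMA 2.1.** *For any points $\mathbf q_1,\dots,\mathbf q_n$ in the plane and any $\theta\in[0,1]^n$, there is a $\chi\in\{0,1\}^n$ such that*

$$\Big|\sum_{s:\,\mathbf q_s\in\Pi}(\chi_s-\theta_s)\Big|\le C\ln^{3/2}(n+1)\qquad\forall\,\Pi\in\mathcal P.$$

*Proof.* Nikolov [6, Theorem 2 and the extension stated after it] shows that any set of at most $n$ points has a $\pm1$ coloring whose sum over every member of $\mathcal P$ is $O(\ln^{3/2}(n+1))$ in absolute value. Repeated points can be canceled in pairs, and open and closed half-planes cut out the same subsets of a finite set. The hereditary discrepancy of the incidence matrix therefore obeys this bound. By the theorem of Lovász, Spencer, and Vesztergombi [4], every vector in $[0,1]^n$ can be rounded to a binary vector with an error, in each row, of at most the hereditary discrepancy. ■

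## 3. A One-Sided Discrepancy Inequality.

This section concerns functions of $(a,\tau)\in[0,1]^2$ and does not involve monitors. We define a potential in § 3.1 and bound it from below in § 3.2. The method of revealing one coordinate digit by digit, and comparing the expected gains of a potential with its fluctuations, is due to Wei [9]. We replace his oscillation potential by a one-sided one, allow real weights, and allow a slowly varying term to be added.

### 3.1. The Potential.

Let $M$ be a large power of four, and set $K=\lfloor(\log_4M)/10\rfloor$ and $D=4^K$. Divide the unit square into $D$ equal vertical *strips*, and divide each strip into $M$ *cells* of height $1/M$. Let $\bar f$ be the function obtained by averaging $f$ over each cell. For each power of four $\ell\in[1/M,1]$, define

$$Z_\ell(f)=\int_0^1\ell\sum_{J}\Big(\max_J\bar f(a,\cdot)-\operatorname{mean}_J\bar f(a,\cdot)\Big)\,da,$$

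where $J$ runs over the partition of $[0,1)$ into half-open intervals of length $\ell$.

The functional $Z_\ell$ is nonnegative, positively homogeneous, subadditive, and nondecreasing in $\ell$. Directly from the definition,

$$Z_\ell(f)\le2\|f\|_\infty,\qquad Z_\ell(f)\le \ell\int_0^1\operatorname{TV}f(a,\cdot)\,da,\tag{3.1}$$

$$Z_\ell(f)\le\int_0^1\max_\tau\bar f(a,\tau)\,da+\|f\|_1,\qquad \int_0^1\max_\tau|\bar f(a,\tau)|\,da\le M\|f\|_1.\tag{3.2}$$

We abbreviate $Z=Z_{D^2/M}$.

A *drift* is a function $f$ that does not depend on $a$ within a strip and is continuous and piecewise linear in $\tau$, such that $\partial_\tau f(a,\cdot)$ has absolute value and total variation at most $MD^2$. Given points $(x_s,u_s)$ in the unit square and real weights $w_s$, put

$$\mathcal C_w(a,\tau)=\sum_s w_s\,\mathbf 1\{a>x_s,\ \tau<u_s\}.$$

Let $c_1>0$ be an absolute constant, to be fixed in Theorem 3.2. A set of at most $M$ points is *rigid* if $Z(f+\mathcal C_w)\ge c_1K^{3/2}$ for every drift $f$ and every $w$ such that

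$$\sum_s|w_s|\le MK^2,\qquad |w_s|\ge1\ \text{ for at least }M/64\text{ indices }s.\tag{3.3}$$

Every subset of a rigid set is rigid, because weights can be extended by zero.

### 3.2. Rigidity of Random Points.

We need one elementary estimate before the main result of this section.

**LEMMA 3.1.** *Let $X_1,\dots,X_n$ be independent, with $|X_i|\le65A$ and variances at least $A^2/32$. Then $\mathbb E|y+\sum_iX_i|\ge cA\sqrt n$ for every real $y$.*

*Proof.* Let $X=\sum_i(X_i-X_i')$, where the $X_i'$ are independent copies. Then $\mathbb EX^2\ge nA^2/16$ and $\mathbb EX^4\le Cn^2A^4$. The triangle and Hölder inequalities give $2\,\mathbb E|y+\sum_iX_i|\ge\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$. ■

**THEOREM 3.2.** *For a suitable $c_1>0$, a set of $M$ independent uniform points in the unit square is rigid with probability tending to one as $M\to\infty$.*

*Proof.* Let $\epsilon\in(0,1/2)$ be a small constant, chosen at the end. The constants $c,C$ in this proof are absolute and do not depend on $\epsilon$.

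*Step 1: Reduction to a finite family.* Consider a drift $f$ and weights satisfying (3.3). Let $w_1^*\ge w_2^*\ge\cdots$ be the sorted values $|w_s|$, and put $M'=M/64$. Divide $w$ and $f$ by $\max_{i\le M'}w_i^*(i/M')^6$, which is at least one. This does not increase $Z(f+\mathcal C_w)$, and it preserves the drift conditions and the first inequality of (3.3). We may therefore assume that $w_i^*\le(M'/i)^6$ for all $i\le M'$, with equality at some $i_0\le M'$.

Put $p=i_0/M'$ and $A=p^{-6}$, and let $T$ be the set of indices whose ranks lie in $(i_0/2,i_0]$. Then $A\le|w_s|\le64A$ on $T$, and

$$pM/128\le|T|\le pM,\qquad p^{-5}\le64K^2,\tag{3.4}$$

where the last inequality follows from $i_0A\le MK^2$. Also, $\sum_s|w_s|^{1/12}\le\sum_{i\le M'}(M'/i)^{1/2}+M\le2M$.

Apply Lemma 2.1 to the fractional parts of $w_s/\epsilon$. We obtain $w'\in\epsilon\mathbb Z^M$ with $|w_s'-w_s|\le\epsilon$ and $\|\mathcal C_w-\mathcal C_{w'}\|_\infty\le C\epsilon K^{3/2}$. In particular,

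$$\sum_s|w_s'|^{1/12}\le3M,\qquad A/2\le|w_s'|\le65A\quad\forall s\in T.\tag{3.5}$$

The number of vectors in $\epsilon\mathbb Z^M$ that satisfy the first inequality is at most $e^{3M}\big(\sum_{i\in\mathbb Z}e^{-|\epsilon i|^{1/12}}\big)^M\le(C/\epsilon)^M$.

Next, cut each strip into $D^4$ parts of equal height, and replace $\partial_\tau f$ on each part by the integer nearest to its mean. Integrating from $\tau=0$ gives a function $f'$ with $\operatorname{TV}(f-f')(a,\cdot)\le MD^{-2}+1$. There are at most $(2MD^2+1)^{D^5}\le e^M$ possibilities for $f'$. By (3.1) and subadditivity,

$$Z(f+\mathcal C_w)\ge Z(f'+\mathcal C_{w'})-C\epsilon K^{3/2}-2.\tag{3.6}$$

Call a quadruple $(w',f',p,T)$ of this form that satisfies (3.4) and (3.5) a *template*. The family of templates does not depend on the points, and it has at most $(C/\epsilon)^M$ members.

*Step 2: An event common to all templates.* For a power of four $\nu\in[4,K]$, put $\ell_k=\nu4^{k-1}/M$. Then $1/M\le\ell_0$ and $\ell_{K+1}\le D^2/M$. For $1\le k\le K$, partition the square into *level-$k$ boxes* $I\times J$ of width $4^{1-k}$ and height $\ell_k$. Each has area $\nu/M$. A point is *central* at level $k$ if $u_s$ lies in the middle half of its interval $J$. Let $\mathcal E$ be the event that the following hold for every such $\nu$.

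(a) At each level, the squares of the numbers of points in the boxes sum to at most $3\nu M$.

(b) All but at most $M/K$ points are central at $K/4$ or more levels.

The events that two given points share a level-$k$ box are pairwise independent. The number of such pairs thus has mean and variance at most $\nu M/2$. By Chebyshev's inequality, (a) fails at a given level with probability at most $2/(\nu M)$.

Centrality at different levels is decided by different base-4 digits of $u_s$, each time with probability $1/2$. By the Hoeffding and Markov inequalities, (b) fails with probability at most $Ke^{-K/8}$. Summing over $\nu$ and $k$ shows that $\Pr(\mathcal E)\to1$.

*Step 3: Expected gains.* Fix a template, and let $\nu$ be the largest power of four not exceeding $\epsilon p^2K$. By (3.4) we have $p^2K\ge cK^{1/5}$, so $4\le\nu\le K$ for large $M$.

For $0\le k\le K$, let $\mathcal F_k$ be generated by all $u_s$, all $x_s$ with $s\notin T$, and the first $k$ base-4 digits of each $x_s$ with $s\in T$. Let $\mathcal F_{K+1}$ be generated by all coordinates. Define

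$$\varphi_k=\mathbb E\big[\,\overline{f'+\mathcal C_{w'}}\ \big|\ \mathcal F_k\big],\qquad Y_k=Z_{\ell_k}(\varphi_k).$$

Split an interval $J$ of length $\ell_k$ into quarters $J_0,\dots,J_3$, from bottom to top, and put $\mu_i(a,J)=\max_{J_i}\varphi_k(a,\cdot)$. Since $\max_i\mu_i\ge\frac14\sum_i\mu_i+\frac14|\mu_0-\mu_3|$, we have

$$Y_k\ge Z_{\ell_{k-1}}(\varphi_k)+\frac{\ell_k}4\sum_J\int_0^1|\mu_0(a,J)-\mu_3(a,J)|\,da.\tag{3.7}$$

By Jensen's inequality, the first term has conditional expectation at least $Y_{k-1}$ given $\mathcal F_{k-1}$.

For $k\le K$, let $n_{I,J}$ count the points of $T$ that lie in the level-$k$ box $I\times J$ and are central at that level. This number is $\mathcal F_{k-1}$-measurable. Fix $a$ in the middle half of $I$. Each counted point contributes nothing to $\varphi_k(a,\cdot)$ on $J_3$, and contributes a constant $w_s'q_s$ on $J_0$. Given $\mathcal F_{k-1}$, the factor $q_s\in[0,1]$ depends only on the $k$th digit of $x_s$. It equals one if that digit is 0 and zero if that digit is 3, so its variance is at least $1/8$.

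Hence $\mu_0-\mu_3$ is the sum of these $n_{I,J}$ terms and a quantity that does not depend on their $k$th digits. Condition on the other $k$th digits and apply Lemma 3.1. Since $\ell_k|I|=\nu/M$, (3.7) yields

$$\mathbb E[Y_k\mid\mathcal F_{k-1}]-Y_{k-1}\ge\frac{cA\nu}{M}\sum_{I,J}\sqrt{n_{I,J}}\qquad(1\le k\le K).\tag{3.8}$$

For $k=K+1$, the left-hand side is nonnegative.

Now sum over the boxes of all $K$ levels. On $\mathcal E$, property (a) gives $\sum n_{I,J}^2\le3\nu MK$. Since $M/K\le|T|/2$ for large $M$, property (b) gives $\sum n_{I,J}\ge|T|K/8$. By Hölder's inequality, $\sum\sqrt{n_{I,J}}\ge(\sum n_{I,J})^{3/2}(\sum n_{I,J}^2)^{-1/2}$. On $\mathcal E$, the gains (3.8) therefore add up to at least $2\Gamma$, where

$$\Gamma=cAp^{3/2}\nu^{1/2}K.$$

Because $A=p^{-6}$ and $\nu>\epsilon p^2K/4$, we have $\Gamma\ge c\sqrt\epsilon\,K^{3/2}$.

*Step 4: Fluctuations.* Given $\mathcal F_{k-1}$, the variable $Y_k$ is a function of $|T|$ independent pieces of new information, one for each $s\in T$. Altering one piece changes $\varphi_k$ only for $a$ in an interval of length $4^{1-k}$. For each such $a$, the change has total variation at most $65A$ in $\tau$. By (3.1), $Y_k$ changes by at most $b=65A\nu/M$.

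The bounded-differences estimate [5] now shows that $\xi_k=Y_k-\mathbb E[Y_k\mid\mathcal F_{k-1}]$ satisfies $\mathbb E[e^{-\theta\xi_k}\mid\mathcal F_{k-1}]\le e^{\theta^2|T|b^2/8}$ for all $\theta$. Multiplying over $k$ and optimizing $\theta$, we obtain

$$\Pr\Big(\sum_{k=1}^{K+1}\xi_k\le-\Gamma\Big)\le\exp\Big(-\frac{2\Gamma^2}{(K+1)|T|b^2}\Big)\le e^{-cp^2KM/\nu}\le e^{-cM/\epsilon}.$$

For small $\epsilon$, the sum of these probabilities over the $(C/\epsilon)^M$ templates tends to zero. Thus, with probability tending to one, $\mathcal E$ holds and every template satisfies

$$Z(f'+\mathcal C_{w'})\ge Y_{K+1}\ge Y_0+\Gamma\ge c\sqrt\epsilon\,K^{3/2}.$$

By (3.6), $Z(f+\mathcal C_w)\ge(c\sqrt\epsilon-C\epsilon)K^{3/2}-2$ for every drift $f$ and every $w$ satisfying (3.3). Fixing a sufficiently small $\epsilon$ proves the theorem. ■

## 4. Lower Bound for a General Restriction.

We now choose target locations that avoid $\Omega$, and set the arc factors so that all paths tie when the monitors sit on the targets. The instance is built in § 4.1. In § 4.2 we show that a nearly optimal placement must have one monitor close to each target, and in § 4.3 we apply rigidity to the displacements. Assumptions (2.2) and (2.3) are in force throughout this section.

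### 4.1. The Instance.

A *slot* is a closed ball of radius $1/2$, so its area is $1/2$. It is *$\rho$-clear* if the points at distance less than $\rho$ from $\Omega$ cover at most a quarter of it. A *row of slots* consists of $\lambda$ slots with centers $(b_j,y^\circ)$ such that

$$25\le b_j\le L-25,\qquad |b_i-b_j|\ge50\ \ (i\ne j),\qquad [y^\circ-25,y^\circ+25]\subseteq[H/4,3H/4].$$

Such rows exist by (1.1) and (2.2). The *local coordinates* of a slot are obtained by translating its center to $(1/2,0)$. In these coordinates, both of the maps

$$\sigma_+(x,y)=(x,\ x+y),\qquad\sigma_-(x,y)=(1-x,\ 1-x+y)$$

send the slot into the unit square.

**LEMMA 4.1.** *Let $M\ge4$ be a power of four, and let $r=1/(8\sqrt M)$. A $\rho$-clear slot contains $M/4$ points that are at distance at least $\rho$ from $\Omega$ and at least $r$ from one another. If $M$ exceeds an absolute constant, these points can be chosen so that their images under $\sigma_+$ and under $\sigma_-$ are both rigid.*

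*Proof.* Sample $M$ independent uniform points from the parallelogram $\sigma_+^{-1}([0,1]^2)$, which has area one. Call a point useful if it lies in the slot, at distance at least $\rho$ from $\Omega$ and at least $r$ from all other sample points. A point is useful with probability at least $3/8-2r^2M=11/32$. Hence there are at least $M/4$ useful points with probability at least $3/32$.

Let $X$ be the set of sample points in the slot. By Theorem 3.2, $\sigma_+(X)$ is rigid with probability tending to one. The same holds for $\sigma_-(X)$, because the law of $X$ is invariant under $x\mapsto1-x$. For large $M$, all three events therefore occur for some sample. Any $M/4$ of its useful points will do. ■

Fix a row of $\rho$-clear slots, and let $M$ be the least power of four with $M\ge4\lceil m/\lambda\rceil$. Then

$$M/32\le\lfloor m/\lambda\rfloor\le\lceil m/\lambda\rceil\le M/4,\qquad M\le16m.\tag{4.1}$$

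Select $\lfloor m/\lambda\rfloor$ or $\lceil m/\lambda\rceil$ of the points of Lemma 4.1 in each slot, for a total of $m$ *targets* $\mathbf p=(\mathbf p_1,\dots,\mathbf p_m)$. Set

$$v_e=\delta^m\exp(-\Phi_{\mathbf p}(\mathbf c_e))\in(0,1].$$

For an arbitrary placement $\mathbf x$, write

$$E=\Phi_{\mathbf x}-\Phi_{\mathbf p},\qquad G=F_v(\mathbf x)-F_v(\mathbf p)=\max_P\sum_{e\in P}E(\mathbf c_e).$$

For the rest of this section, heights are measured from $y^\circ$. Put $B=[-25,25]$ and $\Sigma_j=[b_j-1,b_j+1]$. For functions of a point $(a,t)$, we write $\|\cdot\|_1$ for the $L^1$-norm on $[0,L]\times B$, and $\|\cdot\|_{1,j}$ for that on $\Sigma_j\times B$.

Let $V$ be the supremum of the total variation of $E$ along horizontal and vertical lines. For every numbering of the monitors,

$$V\le C\min\Big\{m,\ \sum_s\|\mathbf x_s-\mathbf p_s\|\Big\}.\tag{4.2}$$

Indeed, on such a line one monitor contributes a function $z\mapsto\psi(|z-z_0|+d)$, whose total variation is at most $2\ln(1/\delta)$. Its derivative has total variation at most $4\psi'(0)$, so moving $z_0$ by $\eta$ changes the derivative by at most $4\psi'(0)|\eta|$ in $L^1$. Because $\psi'$ is monotone, replacing $d$ by $d'$ changes the derivative by $2|\psi(d')-\psi(d)|\le2\psi'(0)|d'-d|$ in $L^1$.

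### 4.2. Locating the Monitors.

We first give the adversary a family of paths on which heights can be chosen independently. Group the $n_c-1$ moves into consecutive pairs, leaving the last move alone if necessary. Each group corresponds to an interval of abscissas of length $2h_c$ or $h_c$.

Let each group start in a fixed row nearest to the middle of the area, move to an arbitrary row, and return if it has a second move. All midpoints in the group then have the same height. Call the heights obtainable in this way *admissible*. They are $h_r/2$ apart. Since $B$ lies in the middle half of the area, each $t\in B$ is within $h_r/4$ of an admissible height $\pi(t)$.

Define $\hat E(a,t)$ as the mean of $E(a',\pi(t))$ over the midcolumns $a'$ of the group containing $a$, and let $\mu(a)=\max_{t\in B}\hat E(a,t)$.

**LEMMA 4.2.** *For every placement,*

$$\|E-\hat E\|_1\le2LhV,\qquad \int_0^L\mu_+\,da+\|E\|_1\le C(h_cG_++LhV).\tag{4.3}$$

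*Proof.* Replacing $a$ by a midcolumn of its group changes $E$ by at most $2h_cV$ in $L^1$ on each horizontal line. Replacing $t$ by $\pi(t)$ changes it by at most $h_rV$ in $L^1$ on each vertical line. Thus $\|E-\hat E\|_1\le100h_cV+Lh_rV\le2LhV$.

Choosing a maximizing height in each group produces a path, so $\int_0^L\mu\,da\le h_cG$. The detection region of every target lies inside $[0,L]\times B$, and $\psi\le0$, so the integral of $E$ over this rectangle is nonnegative. Also, $\Phi_{\mathbf p}$ vanishes at heights of 21 or more, so $\hat E\le0$ for $t\in[22,25]$. Consequently,

$$3\int_0^L\mu_+\,da\le\int_0^L\!\!\int_B(\mu-\hat E)\,dt\,da\le50h_cG+\|E-\hat E\|_1.$$

Using the nonnegativity of the integral of $E$ once more, we have $\|E\|_1\le2\|E_+\|_1\le100\int_0^L\mu_+\,da+2\|E-\hat E\|_1$. ■

The next lemma recovers the monitor locations from $E$. Put $\kappa=(1-\delta)/20$. For $\mathbf q=(x,y)$, define

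$$\Delta_{\mathbf q}(a,t)=(y+20-|x-a|-t)_+.$$

**LEMMA 4.3.** *There is a constant $c_2>0$, depending only on $\delta$, such that the following holds whenever $\|E\|_1\le c_2M^{-3/2}$. The monitors can be numbered so that $\|\mathbf x_s-\mathbf p_s\|\le r/4$ for all $s$, and*

$$W_j:=\sum_{s:\ \mathbf p_s\text{ in slot }j}\|\mathbf x_s-\mathbf p_s\|\le CM\|E\|_{1,j}.\tag{4.4}$$

*Moreover, with $S=\sum_s(\Delta_{\mathbf x_s}-\Delta_{\mathbf p_s})$, there is a function $U$ on $[0,L]\times[3,23]$ such that*

$$-\kappa S=E+U,\qquad\int_{\Sigma_j}\operatorname{TV}U(a,\cdot)\,da\le C\|E\|_{1,j}.\tag{4.5}$$

*Proof.* A monitor with height in $[3,44]$ would force $E\le\psi(19.5)<0$ on a subset of $[0,L]\times[21,25]$ of area at least $1/8$. This is impossible for small $c_2$. Monitors above height 44 do not affect $E$ at heights $t\le23$. Call the remaining monitors *low*. For the moment, include in $S$ all targets but only the low monitors.

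If $\mathbf q$ is a target or a low monitor and $t\ge3$, then $\psi(\|\mathbf q-(a,t)\|)=-\gamma(\Delta_{\mathbf q}(a,t))$, where $\gamma(z)=-\ln(1-\kappa z)$ is smooth on $[0,20]$. Taylor's formula gives

$$\gamma(z)=\kappa z+\int_0^{20}\gamma''(\zeta)(z-\zeta)_+\,d\zeta.$$

Now $(\Delta_{\mathbf q}(a,t)-\zeta)_+=\Delta_{\mathbf q}(a,t+\zeta)$, and this vanishes when $t+\zeta\ge23$. The identity in (4.5) therefore holds with

$$U(a,t)=\int_t^{23}\gamma''(t'-t)\,S(a,t')\,dt'.$$

It follows that $\kappa|S(a,t)|\le|E(a,t)|+C\int_t^{23}|S(a,t')|\,dt'$. By Gronwall's inequality,

$$\int_3^{23}|S(a,t)|\,dt\le C\int_3^{23}|E(a,t)|\,dt\qquad\forall a.\tag{4.6}$$

Since $|\partial_tU(a,t)|\le C|S(a,t)|+C\int_3^{23}|S(a,t')|\,dt'$, this proves the inequality in (4.5).

In the sense of distributions, $(\partial_a^2-\partial_t^2)\Delta_{\mathbf q}$ is $-2$ times length measure on the ray $\{a=x,\ t<y+20\}$. Hence $\partial_t(\partial_a^2-\partial_t^2)\Delta_{\mathbf q}$ is twice the unit mass at $\mathbf q+(0,20)$. Let $\phi$ be a smooth function supported within distance $r/2$ of a target, with third derivatives bounded by $\Upsilon$. Integration by parts gives

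$$\Big|\sum_{s\text{ low}}\phi(\mathbf x_s)-\sum_s\phi(\mathbf p_s)\Big|\le\Upsilon\int_{\operatorname{supp}\phi+(0,20)}|S|.\tag{4.7}$$

First take $\phi$ supported within $r/4$ of $\mathbf p_s$, with $\phi(\mathbf p_s)=1$ and $\Upsilon\le Cr^{-3}$. By (4.6), the right-hand side of (4.7) is less than one for small $c_2$. Each of the $m$ disjoint balls of radius $r/4$ about the targets thus contains a monitor, and hence exactly one. This gives the numbering and shows that all monitors are low.

Next, take $\phi$ supported in the open ball of radius $r/2$ about $\mathbf p_s$, with $\phi(\mathbf q)$ equal to one coordinate of $\mathbf q-\mathbf p_s$ on the ball of radius $r/4$. We can arrange $\Upsilon\le Cr^{-2}\le CM$. The left-hand side of (4.7) is then the absolute value of that coordinate of $\mathbf x_s-\mathbf p_s$. The balls are disjoint, and for slot $j$ their translates lie in $\Sigma_j\times[19,21]$. Summing over the targets and both coordinates, and applying (4.6), yields (4.4). ■

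### 4.3. The Gap.

**THEOREM 4.4.** *Assume (2.2) and (2.3), and let $0<\rho\le h$. If there is a row of $\rho$-clear slots, then $\operatorname{gap}(\Omega)\ge c\rho\Lambda/h_c$.*

*Proof.* Use the instance of § 4.1, and let $\mathbf x\in\Omega^m$. It suffices to prove $h_cG\ge c\rho\Lambda$, so we may assume $h_cG\le\rho\Lambda$. Note that $\rho\Lambda\le Chm$. By (4.2), (4.3), and (2.3), we then have $\|E\|_1\le CLhm\le Cc_0m^{-3}$. Lemma 4.3 therefore applies if $c_0$ is small.

Combining (4.2), (4.4), and (4.3) gives $V\le CM(h_cG_++LhV)$. The last term can be absorbed by (2.3), so $V\le CMh_cG_+$. Define

$$g_j=\int_{\Sigma_j}\mu_+\,da+\|E\|_{1,j}+M\|E-\hat E\|_{1,j}.$$

The intervals $\Sigma_j$ are disjoint, so (4.3) and (2.3) yield

$$\sum_{j=1}^\lambda g_j\le C(1+M^2Lh)\,h_cG_+\le Ch_cG_+.\tag{4.8}$$

Since $M\ge2m/\lambda$, it remains to prove that $g_j\ge c\rho\ln^{3/2}M$ for every $j$.

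Each target is at distance at least $\rho$ from its monitor. Thus (4.1) and (4.4) give

$$\rho M/32\le W_j\le CMg_j.\tag{4.9}$$

This settles the claim for bounded $M$. We may therefore assume that $M$ is large and that $g_j\le\rho K^{3/2}$. Then

$$W_j\le\rho MK^2,\qquad MW_j^2\le CM^3g_j^2\le Cg_j,\tag{4.10}$$

where the last step uses $\rho\le m^{-4}$ and $M\le16m$.

From here on, $s$ runs over the targets of slot $j$, and we use its local coordinates. Write $\mathbf p_s=(x_s,y_s)$ and $\mathbf x_s-\mathbf p_s=(\xi_s,\zeta_s)$, and put

$$u_s=x_s+y_s,\qquad\alpha_s=\zeta_s+\xi_s,\qquad\beta_s=\zeta_s-\xi_s.$$

The displacement has length $d_s=\max\{|\alpha_s|,|\beta_s|\}\ge\rho$. Reflection in the vertical axis of the slot interchanges $\alpha$ with $\beta$ and $\sigma_+$ with $\sigma_-$. It preserves $g_j$ and (4.5). We may thus assume that $|\alpha_s|\ge\rho$ for at least half of the targets in the slot, and so for at least $M/64$ of them.

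Substitute $t=\tau-a+20$, and regard $E,\hat E,S,U$ as functions of $(a,\tau)\in[0,1]^2$. This substitution preserves areas and vertical lines, and it gives $t\in[19,21]$. The other slots contribute nothing to $S$ here. Apply the first inequality of (3.2) to $E$ and the second to $E-\hat E$, noting that $\hat E\le\mu_+$. Together with (3.1) and (4.5), this gives

$$Z(E)\le g_j,\qquad Z(U)\le Cg_j.\tag{4.11}$$

In the new variables, $\Delta_{\mathbf p_s}=(z_s(a)-\tau)_+$, where $z_s(a)=\min\{u_s,\ u_s-2(x_s-a)\}$. Passing from $\mathbf p_s$ to $\mathbf x_s$ adds $\alpha_s$ to the first entry of this minimum and $\beta_s$ to the second. Therefore

$$\Delta_{\mathbf x_s}-\Delta_{\mathbf p_s}=\alpha_s\mathbf 1\{a>x_s,\ \tau<u_s\}+\beta_s\mathbf 1\{a<x_s,\ \tau<u_s-2(x_s-a)\}+\Xi_s,\tag{4.12}$$

where $|\Xi_s|\le2d_s$, and $\Xi_s=0$ unless $|a-x_s|\le d_s$ or $|\tau-z_s(a)|\le d_s$. The sum $\Xi=\sum_s\Xi_s$ thus has $L^1$-norm at most $8W_j^2$ on the unit square. By (3.2) and (4.10),

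$$Z(\Xi)\le16MW_j^2\le Cg_j.\tag{4.13}$$

Let $\omega_s$ be the second indicator in (4.12), averaged over $a$ within each strip. As a function of $\tau$, it is continuous, with slope $-D/2$ on one interval and slope zero elsewhere. Put

$$w_s=-\alpha_s/\rho,\qquad f=-\rho^{-1}\sum_s\beta_s\omega_s.$$

By (4.10), $w$ satisfies (3.3). Moreover, $\partial_\tau f$ has absolute value and total variation at most $DW_j/\rho\le DMK^2\le MD^2$, so $f$ is a drift.

By (4.5) and (4.12), the functions $\kappa\rho(f+\mathcal C_w)$ and $E+U+\kappa\Xi$ have the same cell averages. The points $(x_s,u_s)$ form a rigid set, so

$$\kappa\rho c_1K^{3/2}\le\kappa\rho Z(f+\mathcal C_w)\le Z(E)+Z(U)+\kappa Z(\Xi)\le Cg_j,$$

where the last inequality follows from (4.11) and (4.13). Hence $g_j\ge c\rho\ln^{3/2}M$, and (4.8) completes the argument. ■

## 5. Midcolumn-Restricted Formulation.

To match Theorem 4.4, we round the monitors jointly, so that their errors cancel. We state the bound for a class of restrictions that will also be needed in § 6.

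An *aligned grid* with spacings $(\eta_1,\eta_2)$ is a product $X\times Y$ of the following form. The set $X$ consists of the numbers $h_c/2,\ h_c/2+\eta_1,\dots,L-h_c/2$, where $h_c/\eta_1$ is a positive integer. The set $Y$ consists of the multiples of $\eta_2$ in $[0,H]$, where $h_r/(2\eta_2)$ is a positive integer. We also allow $Y=[0,H]$, and then set $\eta_2=0$. An aligned grid contains every arc midpoint. The union $\Omega_{\rm mid}$ of the midcolumns is the aligned grid with spacings $(h_c,0)$.

**THEOREM 5.1.** *Assume (2.2) and $h\le R/20$. An aligned grid $\Omega$ with spacings $(\eta_1,\eta_2)$ satisfies $\operatorname{gap}(\Omega)\le C(\eta_1+\eta_2)\Lambda/h_c$.*

*Proof.* Fix any arc factors and any placement. A monitor outside the range of the midcolumns can be moved horizontally to the nearest one without increasing its distance to any midpoint. We may therefore write $\mathbf x_s=(1-\theta_s)\mathbf x_s^-+\theta_s\mathbf x_s^+$, where $\theta_s\in[0,1]$, and where $\mathbf x_s^-$ and $\mathbf x_s^+=\mathbf x_s^-+(\eta_1,0)$ have abscissas in $X$.

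Divide the area into vertical bands of width 20, and classify the monitors by the band containing $\mathbf x_s^-$. There are at most $\min\{m,L/20+1\}\le11\lambda$ nonempty classes. Apply Lemma 2.1 to the points $\mathbf x_s^-$ of each class separately. Move monitor $s$ to $\mathbf x_s^+$ if $\chi_s=1$, and to $\mathbf x_s^-$ otherwise.

Fix a midpoint $\mathbf c$ and a class of size $m_i$. No midcolumn passes strictly between $\mathbf x_s^-$ and $\mathbf x_s^+$, so the distance to $\mathbf c$ is affine on that segment. The function $\Psi(\mathbf q)=\psi(\|\mathbf q-\mathbf c\|)$ is therefore concave on it. The contribution of the class to $\Phi(\mathbf c)$ thus increases by at most

$$\sum_s(\chi_s-\theta_s)\big(\Psi(\mathbf x_s^+)-\Psi(\mathbf x_s^-)\big)=\int_0^{\eta_1}\sum_s(\chi_s-\theta_s)\,\partial_1\Psi(\mathbf x_s^-+(z,0))\,dz.\tag{5.1}$$

Because $\psi'$ is nonnegative and nonincreasing, each set $\{\mathbf q:\psi'(\|\mathbf q-\mathbf c\|)>\zeta\}$, for $0<\zeta<\psi'(0)$, is a ball about $\mathbf c$. Let $\Pi_\zeta^+$ and $\Pi_\zeta^-$ be its right and left halves. Almost everywhere on each horizontal line,

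$$\partial_1\Psi=\int_0^{\psi'(0)}\big(\mathbf 1_{\Pi_\zeta^+}-\mathbf 1_{\Pi_\zeta^-}\big)\,d\zeta.$$

All translates of these halves belong to $\mathcal P$. Hence (5.1) is at most $C\eta_1\ln^{3/2}(m_i+1)$.

A class affects at most $C/h_c$ arcs of any path, so $F_v$ increases by at most $(C\eta_1/h_c)\sum_i\ln^{3/2}(m_i+1)$. Now $m_i+1\le(2m/\lambda)(1+m_i\lambda/m)$, and $\ln^{3/2}(1+z)\le Cz$ for $z\ge0$. It follows that

$$\sum_i\ln^{3/2}(m_i+1)\le C\lambda\ln^{3/2}(2m/\lambda)+C\sum_i\frac{m_i\lambda}{m}\le C\Lambda.$$

If $\eta_2>0$, repeat the argument with vertical moves, again classifying the monitors by vertical bands. No midpoint height lies strictly between consecutive elements of $Y$, and the upper and lower halves of a ball also belong to $\mathcal P$. This second rounding costs at most $C\eta_2\Lambda/h_c$. ■

**THEOREM 5.2.** *Under (2.2) and (2.3), $\operatorname{gap}(\Omega_{\rm mid})=\Theta(\Lambda)$.*

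*Proof.* The upper bound is a case of Theorem 5.1. For the lower bound, take $\rho=h_c/48$. The $\rho$-neighborhoods of at most $1/h_c+2\le3/h_c$ midcolumns meet a given slot, and each covers an area of at most $2\rho$ in it. The total is at most $1/8$. Every slot is therefore $\rho$-clear, and Theorem 4.4 applies. ■

If $m\le L/(5R)$, then $\Lambda=m\ln^{3/2}2$, so Theorem 4.1 of [7] can be improved by at most a factor depending on $\delta$. If $L/R$ is fixed, its linear dependence on $m$ can be lowered to $\ln^{3/2}m$ and no further. The instances that show this need only $O(m^4)$ rows and columns when $H/R$ is also fixed.

## 6. Full-Discretization Formulation.

Let $\Omega_N$ be the FDF site set, which consists of the points on the midcolumns whose heights are multiples of $h_N=H/(N-1)$. It contains all arc midpoints exactly when $2(n_r-1)$ divides $N-1$. This divisibility condition determines how the cost of the vertical discretization grows with $m$.

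**THEOREM 6.1.** *Assume (2.2), (2.3), and $h_N\le R$. Then*

$$\operatorname{gap}(\Omega_N)=\begin{cases}\Theta\big((1+h_N/h_c)\Lambda\big)&\text{if }2(n_r-1)\text{ divides }N-1,\\[2pt] \Theta\big(\Lambda+mh_N/h_c\big)&\text{otherwise.}\end{cases}$$

*Proof.* Since $\Omega_N\subseteq\Omega_{\rm mid}$, Theorem 5.2 gives $\operatorname{gap}(\Omega_N)\ge c\Lambda$ in both cases.

*Case 1: $2(n_r-1)$ divides $N-1$.* The set $\Omega_N$ is an aligned grid with spacings $(h_c,h_N)$, so Theorem 5.1 gives the upper bound. We also have $h_N\le h$. Applying the count in the proof of Theorem 5.2 to horizontal lines shows that every slot is $(h_N/48)$-clear. Theorem 4.4 then gives $\operatorname{gap}(\Omega_N)\ge ch_N\Lambda/h_c$.

*Case 2: $2(n_r-1)$ does not divide $N-1$.* For the upper bound, first round to $\Omega_{\rm mid}$ by Theorem 5.1. Then move each monitor to its nearest site, as in [7]. One such move affects at most $40/h_c+1$ arcs of a path, each by at most $\psi'(0)h_N/2$.

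For the lower bound, write $h_r/(2h_N)=(N-1)/(2n_r-2)$ in lowest terms. Its denominator $q$ satisfies $2\le q\le2n_r-2$. Its multiples by $0,\dots,q-1$ take every value $i/q$ modulo one, and $1/3\le\lfloor q/2\rfloor/q\le1/2$. Hence some midpoint height $y$ differs from every site height by at least $h_N/3$.

Choose a path whose midpoints all have height $y$, by following one row or alternating between two adjacent rows. Give its arcs the factor one, and give all other arcs the factor $\delta^{mn_c}$. This path is optimal for the adversary against every placement.

Starting from any placement in $\Omega_N^m$, move every monitor vertically to height $y$. For each monitor, at least $10/h_c$ arcs of the path have midpoints within horizontal distance 10. Since $\psi'\ge\kappa$ on $[0,20)$ and $h_N\le20$, the monitor's contribution to each of these arcs falls by at least $\kappa h_N/3$. No contribution rises. Thus $F_v$ falls by at least $cmh_N/h_c$. ■

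The improved placement in Case 2 stays on the midcolumns, so the example also separates FDF from the midcolumn formulation by $cmh_N/h_c$. The bound (5.5) in [7] is printed without the sum over monitors that appears in line (5.11) of its proof. The example shows that this sum cannot be omitted.

Our last result shows that an irregular list of sites saves at most a constant factor over an aligned grid.

**THEOREM 6.2.** *Assume (2.2) and (2.3). Every set $\Omega$ of $n\ge1$ sites satisfies*

$$\operatorname{gap}(\Omega)\ge c\min\big\{h,\sqrt{LH/n}\big\}\,\Lambda/h_c.\tag{6.1}$$

*Moreover, there is a $c_3>0$, depending only on $\delta$, such that for $0<\epsilon\le c_3\min\{1,h_r/h_c\}$ the least size of a set with $\operatorname{gap}(\Omega)\le\epsilon$ is $\Theta\big(LH\Lambda^2/(\epsilon h_c)^2\big)$.*

*Proof.* The interval $[H/4+25,\,3H/4-25]$ contains at least $cH$ heights spaced 4 apart. For one of them, $y^\circ$, at most $Cn/H$ sites have height within $3/2$ of $y^\circ$. Consider the $\lfloor L/50\rfloor\ge2\lambda$ centers $(25,y^\circ),(75,y^\circ),\dots$. At least half of them have at most $Cn/(LH)$ sites within distance $3/2$. A ball of radius $\rho$ has area $2\rho^2$, so the slots at these centers are $\rho$-clear for $\rho=\min\{h,c\sqrt{LH/n}\}$. Theorem 4.4 gives (6.1).

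Suppose that $\operatorname{gap}(\Omega)\le\epsilon$. Since $h\Lambda/h_c\ge\ln^{3/2}2$, the minimum in (6.1) cannot equal $h$ when $c_3$ is small. Hence $n\ge cLH\Lambda^2/(\epsilon h_c)^2$.

Conversely, put $\eta=\epsilon h_c/(2C\Lambda)$, where $C$ is the constant of Theorem 5.1. For small $c_3$ we have $\eta\le\min\{h_c,h_r/2\}$, so there is an aligned grid with both spacings in $[\eta/2,\eta]$. It has $O(LH/\eta^2)$ sites and gap at most $\epsilon$. ■

For instance, suppose that $h_c=h_r$, that $L/R$ is fixed, and that $m\ge2$. Under the hypotheses of Theorem 6.2, an average of $\Theta(\epsilon^{-2}\ln^3m)$ sites per square of the adversary's grid is necessary and sufficient.

## 7. Conclusion.

For a fixed dampening parameter, and under (2.2) and (2.3), we have determined the worst-case gaps of both restrictions of [7] up to constant factors. Their linear dependence on the number of monitors is unavoidable when monitors are sparse, and also when the FDF sites miss an arc midpoint. For a fixed ratio $L/R$ and sites that include all arc midpoints, the dependence is of order $\ln^{3/2}m$, and no other fixed list of comparable size does better.

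These statements have two limitations. The gaps are differences of log-probabilities, as in Theorems 4.1 and 5.1 of [7], and so they measure ratios of evasion probabilities. The probabilities themselves are very small in our hard instances. In addition, our lower bounds need much finer grids than those tested in [7], and arc factors chosen with knowledge of the sites. They are therefore consistent with the small differences reported there for random arc factors.

We have not tried to optimize the exponent in (2.3), and our results do not determine the exact gap on coarser grids. It would also be natural to replace rectilinear detection by Euclidean detection. The discrepancy of disks grows polynomially, which suggests that discretization is much more costly in that model.
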